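# GMERR and the Distance to Normality – a Sharp Logarithmic Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ehrig and Deuflhard showed that the error minimizing Krylov method GMERR, run without restarts, solves $Ax=b$ for all complex $b$ precisely when the nonsingular matrix $A$ is normal. We prove a quantitative form of this theorem which is optimal up to a constant factor. If $k$ steps reduce the error by a factor $\rho$ for all complex $b$, then $A$ lies within $(8\log_2k+C)\rho\|A\|$ of a normal matrix in the spectral norm. The constant $C$ is absolute, and the logarithm is necessary. We also determine all matrices for which GMERR converges for almost every $b$, and the non-normal exceptions that arise when only real $b$ are admitted.

**AMS Subject Classification:** 65F10, 15A60, 47B47

**Keywords:** Krylov subspace methods, error minimization, distance to normality, commutators

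**Contents**

1 Introduction
2 The worst-case error of GMERR
3 Convergence and the distance to normality
4 Generic and real right-hand sides
5 Sharpness of the estimate
References
Appendix: Commutators with matrices of low rank

## 1 Introduction

The generalized minimal error method (GMERR) of Weiss [10] minimizes the Euclidean error over Krylov subspaces generated by the adjoint of the system matrix. Implementations were studied by Rozložník and Weiss [8] and by Ehrig and Deuflhard [3]. The main theorem of the latter paper, [3, Theorem 3], identifies the normal matrices as those for which the unrestarted method always reaches the solution. Like the theorem of Faber and Manteuffel [5] on short recurrences, it derives normality from an exact identity. It leaves open whether a matrix far from normal can allow a small error after a moderate number of steps, and what happens for a typical right-hand side.

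This paper answers both questions. Let $\rho_k$ be the worst error reduction factor after $k$ steps, taken over all complex right-hand sides. Our main result, Theorem 6, is
$$\min_{N\text{ normal}}\|A-N\|\le(8\log_2k+C)\,\rho_k\,\|A\| .$$
Neither the order nor the condition number of $A$ enters. The case $\rho_k=0$ is the necessity part of the theorem of Ehrig and Deuflhard. Theorem 10 shows that the linear dependence on $\rho_k$ and the logarithmic dependence on $k$ are both optimal.

Theorem 8 shows that GMERR converges for almost every right-hand side if and only if each eigenspace of $A$ of dimension at least two is also an eigenspace of $A^*$. Finally, the proof in [3] uses eigenvectors as right-hand sides, and these may be complex. If only real right-hand sides are admitted, the theorem has exceptions, which Corollary 9 lists.

## 2 The worst-case error of GMERR

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $A\in\mathbb F^{n\times n}$ be nonsingular, and let $d$ be the degree of its minimal polynomial. We assume exact arithmetic, no restarts and $x_0=0$. The $k$-th GMERR iterate $x_k$ is the orthogonal projection of $x=A^{-1}b$ onto
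$$\mathcal K_k(b)=\operatorname{span}\{A^*b,\dots,(A^*)^kb\}.$$
We put $e_k=x-x_k$ and
$$\rho_k=\sup_{0\ne b\in\mathbb F^n}\frac{\|e_k\|}{\|e_0\|}.$$
This number is unchanged by scaling and by unitary similarity over $\mathbb F$. The space $\mathcal K_d(b)$ is the smallest $A^*$-invariant subspace containing $b$, and its dimension is the *grade* of $b$. The method *converges* for $b$ if $e_d=0$.

The spectral, Frobenius and trace norms are written $\|\cdot\|$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_{\rm tr}$. We put $[X,Y]=XY-YX$, and $a\lesssim b$ means that $a$ is at most an absolute constant times $b$. By $\delta(M)$ we denote the spectral norm distance from $M$ to the complex normal matrices. We shall use the theorem of Kachkovskiy and Safarov [6, Theorem 1.1 and Remark 1.3]: for square matrices of any order,
$$\delta(M)\lesssim\|[M,M^*]\|^{1/2}.\tag{1}$$

We begin with the information provided by right-hand sides in invariant subspaces.

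**Lemma 1.** *If $P$ is the orthogonal projector onto an $A$-invariant subspace of $\mathbb F^n$, then $\|PA(I-P)\|\le\rho_k\|A\|$ for every $k\ge1$.*

*Proof.* The space $\mathcal M=\ker P$ is $A^*$-invariant, so $b\in\mathcal M$ implies $x_k\in\mathcal M$. Hence each unit vector of $A^{-1}\mathcal M$ is within $\rho_k$ of $\mathcal M$. The two spaces have equal dimension, so the same holds with their roles exchanged: both maximal distances equal the sine of the largest principal angle. A unit vector $y\in\mathcal M$ can thus be written as $y=x+w$ with $Ax\in\mathcal M$ and $\|w\|\le\rho_k$. Then $PAy=PAw$. □

In particular, $\rho_k=0$ over $\mathbb C$ forces a diagonal Schur form. Lemma 1 recalls the theorem of Apostol, Foiaş and Voiculescu [1] that strongly reductive operators are normal. Their hypothesis, however, covers all approximately invariant subspaces, whereas Lemma 1 covers only the exact ones.

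By a *Schur form* we mean a block upper triangular form reached by unitary similarity over $\mathbb F$. Its diagonal blocks have order one or, if $\mathbb F=\mathbb R$, possibly order two with non-real eigenvalues. The next lemma is the classical dyadic argument for triangular truncation, see Kwapień and Pełczyński [7].

**Lemma 2.** *Let $A$ be in Schur form. Collect its diagonal blocks into $m$ consecutive groups, and let $D$ be the block diagonal part of $A$ for this coarser partition. Then $\|A-D\|\le\lceil\log_2m\rceil\rho_k\|A\|$.*

*Proof.* Split the groups into two nearly equal halves and delete the block coupling them. Repeat within each half. Every deleted block is a submatrix of a corner estimated in Lemma 1. Blocks deleted at the same level occupy disjoint rows and disjoint columns, so their sum has norm at most $\rho_k\|A\|$. There are $\lceil\log_2m\rceil$ levels. □

## 3 Convergence and the distance to normality

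Over $\mathbb C$, Lemma 2 already gives $\delta(A)\le\lceil\log_2n\rceil\rho_k\|A\|$. To replace $n$ by $k$, we shall cut the Schur form into few groups, each of them nearly normal.

One cannot simply assume that a single polynomial serves all right-hand sides. For GMRES, Toh [9] showed that this can cost an unbounded factor. We show that a single polynomial does suffice on a subspace of codimension at most $2k$. This is a metric counterpart of the rank bounds for locally linearly dependent operators, see Brešar and Šemrl [2]. The proof uses a second order condition at a worst vector. The first order condition was analyzed for GMRES by Faber, Liesen and Tichý [4].

**Lemma 3.** *Let $\theta>\rho_k$. There are a nonsingular matrix $Q=\sum_{j=1}^kc_j(A^*)^j$ and a subspace $\mathcal H\subset\mathbb F^n$ of codimension at most $2k$ such that $\|h-QAh\|\le\theta\|h\|$ for all $h\in\mathcal H$.*

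*Proof.* Put $S_j=(A^*)^jA$ and $X_c=I-\sum_jc_jS_j$ for $c\in\mathbb F^k$. For $\tau>0$ let
$$f(c,x)=\|X_cx\|^2+\tau\|c\|^2\|x\|^2,\qquad\varphi_\tau(x)=\min_cf(c,x).$$
The function $\varphi_\tau$ is upper semicontinuous and homogeneous of degree two. At each unit vector it decreases, as $\tau\downarrow0$, to a limit not exceeding $\rho_k^2$. The nested compact sets $\{\|x\|=1,\ \varphi_\tau(x)\ge\theta^2\}$ therefore have empty intersection. So we can fix $\tau$ such that the maximum $\omega$ of $\varphi_\tau$ on the unit sphere is less than $\theta^2$.

Let the maximum be attained at $u$, and choose $c$ with $f(c,u)=\omega$. With $M_j=S_j^*X_c-\tau c_jI$ we have, for $a\in\mathbb F^k$,
$$f(c+a,x)=f(c,x)-2\operatorname{Re}\sum_j\bar a_j\,x^*M_jx+\Big\|\sum_ja_jS_jx\Big\|^2+\tau\|a\|^2\|x\|^2 .$$
It follows that $u^*M_ju=0$ for all $j$, and that
$$\varphi_\tau(x)\ge f(c,x)-\frac{\sum_j|x^*M_jx|^2}{\tau\|x\|^2}\qquad(x\neq0).$$
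Let $\mathcal H$ be the orthogonal complement of the $2k$ vectors $M_ju$, $M_j^*u$. For $h\in\mathcal H$ and real $t$ we have $(u+th)^*M_j(u+th)=t^2h^*M_jh$. Hence, as $t\to0$,
$$\omega\|u+th\|^2\ge\varphi_\tau(u+th)\ge f(c,u+th)-O(t^4).$$
Adding these inequalities for $t$ and $-t$ gives $\omega t^2\|h\|^2\ge t^2f(c,h)-O(t^4)$. Thus $\|X_ch\|^2\le\omega\|h\|^2$ on $\mathcal H$.

Since $A^*$ is nonsingular, an arbitrarily small change of $c_1$ makes $Q$ nonsingular. As $\omega<\theta^2$, the required estimate survives this change. □

**Lemma 4.** *Let $\|A\|=1$ and $0<\rho_k\le1/3$. Then there are matrices $W,F$ with*
$$[A,A^*]=[A,W]+[A,F],\qquad\|W\|\le2\rho_k,\qquad\operatorname{rank}F\le2k .$$

*Proof.* Apply Lemma 3 with $\theta=6\rho_k/5\le2/5$. For $h\in\mathcal H$ and $v=QAh$ we have $\|v\|\ge(1-\theta)\|h\|$, and so
$$\|(A-Q^{-1})v\|=\|A(v-h)\|\le\frac{\theta}{1-\theta}\|v\|\le2\rho_k\|v\| .$$
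These vectors $v$ fill a subspace of codimension at most $2k$. Therefore $A-Q^{-1}=W^*+F^*$ with $W$ and $F$ of the stated norm and rank. It remains to take adjoints and to note that $(Q^{-1})^*$ commutes with $A$. □

Lemma 4 gives no bound on $\|F\|$. The next lemma replaces $F$ by a matrix of controlled Frobenius norm. Its proof is given in the Appendix.

**Lemma 5.** *Let $B=N+E$ with $N$ normal and $\|E\|\le1$. Let $\operatorname{rank}F\le r$, where $r\ge1$, and suppose that*
$$[B,F]=[N,Y_1]+[N^*,Y_2]+Y_3,\qquad\|Y_1\|,\|Y_2\|,\|Y_3\|\le6 .\tag{2}$$
*Then $[B,F]=[B,Y]+Z$ for some $Y,Z$ with $\|Y\|_{\rm F}^2+\|Z\|_{\rm F}^2\lesssim r^7$.*

We can now prove the main result.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $A\in\mathbb F^{n\times n}$ be nonsingular and $k\ge1$. If $\mathbb F=\mathbb C$, or if $\mathbb F=\mathbb R$ and all eigenvalues of $A$ are real, then*
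$$\delta(A)\le(8\log_2k+C)\,\rho_k\,\|A\| .\tag{3}$$
*For $\mathbb F=\mathbb R$ and arbitrary spectrum, (3) holds with $\frac87\gamma$ added on the right. Here $\gamma$ is the largest value of $\delta$ on the diagonal blocks of any fixed real Schur form of $A$.*

*Proof.* We treat all cases together, with $\gamma=0$ when all diagonal blocks have order one. Let $A$ be in Schur form with $\|A\|=1$, and write $\rho=\rho_k$ and $\delta=\delta(A)$. If $\rho=0$, then $A$ is block diagonal by Lemma 1, and $\delta\le\gamma$. If $\rho>1/3$ or $\delta<\rho$, then $\delta\le3\rho$. So we may assume
$$0<\rho\le1/3,\qquad t:=\delta/\rho\ge1 .$$

*Step 1: a commutator identity.* Write $A=N+E$ with $N$ normal and $\|E\|=\delta$. The matrices of Lemma 4 satisfy
$$[A,F]=[N,E^*-W]-[N^*,E]+[E,E^*-W],\qquad\|E^*-W\|\le3\delta .$$
Thus Lemma 5 applies to $A/\delta$ and $F/\delta$ with $r=2k$. After scaling back we obtain $Y,Z$ such that, with $V=W+Y$,
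$$[A,A^*-V]=Z,\qquad\|Y\|_{\rm F}^2\lesssim k^7\delta^2,\qquad\|Z\|_{\rm F}^2\lesssim k^7\delta^4 .\tag{4}$$

*Step 2: the partition.* For an index set $J$, let $Y_{J\bullet}$ and $Y_{\bullet J}$ consist of the corresponding rows and columns of $Y$. Define the additive weight
$$w(J)=\rho^{-2}\big(\|Y_{J\bullet}\|_{\rm F}^2+\|Y_{\bullet J}\|_{\rm F}^2\big)+\rho^{-4}\|Z_{J\bullet}\|_{\rm F}^2 .$$
By (4), the total weight is $\lesssim k^7t^4$.

Run through the diagonal blocks in order, adding up their weights. Whenever the sum exceeds one, close the group before the current block, make that block a group of its own, and start a new sum. Each such event uses up a weight greater than one. We obtain $m\lesssim k^7t^4$ consecutive groups, each of which is a single diagonal block or has weight at most one.

*Step 3: groups of small weight.* Let $J$ be a group with $w(J)\le1$, and let $J'$ be its complement. Then $\|V_{J\bullet}\|,\|V_{\bullet J}\|\le3\rho$ and $\|Z_{JJ}\|\le\rho^2$. Lemma 1 and the triangular structure give $\|A_{JJ'}\|,\|A_{J'J}\|\le\rho$. The $(J,J)$ block of (4) reads
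$$T:=[A_{JJ},A_{JJ}^*-V_{JJ}]=Z_{JJ}-A_{JJ'}(A^*-V)_{J'J}+(A^*-V)_{JJ'}A_{J'J},$$
so $\|T\|\le9\rho^2$. For $M=A_{JJ}-\frac12V_{JJ}^*$, direct expansion gives
$$[M,M^*]=\tfrac12(T+T^*)+\tfrac14[V_{JJ}^*,V_{JJ}] .$$
Hence $\|[M,M^*]\|\le12\rho^2$. By (1), $\delta(A_{JJ})\le\frac32\rho+\delta(M)\le C_1\rho$ with an absolute constant $C_1$.

*Step 4: conclusion.* The other groups are single blocks, with $\delta(A_{JJ})\le\gamma$. Lemma 2 now yields $\delta\le\gamma+C_1\rho+\lceil\log_2m\rceil\rho$, and therefore
$$t\le\gamma/\rho+7\log_2k+4\log_2t+C_2 .$$
For $t\ge1$ we have $4\log_2t\le t/8+C_3$. Here $C_2$ and $C_3$ are absolute. Thus $t\le\frac87\gamma/\rho+8\log_2k+C$. □

**Remark.** Put $\nu=\delta(A)/\|A\|$. By (3), GMERR cannot guarantee an error reduction factor $\varepsilon>0$ for all complex right-hand sides in fewer than $2^{(\nu/\varepsilon-C)/8}$ steps. With a left preconditioner, the statement applies to the preconditioned matrix. With restarts, it concerns a single cycle only.

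## 4 Generic and real right-hand sides

Lemma 1 uses right-hand sides from proper invariant subspaces, so one might suspect that $\rho_k$ reflects only exceptional data. Over $\mathbb C$ and before step $d$, this is not so.

**Lemma 7.** *Let $\mathbb F=\mathbb C$, $1\le k<d$ and $0\le\theta<\rho_k$. Then $\|e_k\|>\theta\|e_0\|$ on a nonempty open set of right-hand sides.*

*Proof.* Consider the algebraic set
$$\Gamma=\{(b,y)\in\mathbb C^{2n}:\ y^T(A^*)^jb=0,\ 1\le j\le k\}.$$
Each of its irreducible components has dimension at least $2n-k$. Let $\Gamma_0$ be the algebraic subset on which $b$ has grade less than $k$.

If $b$ has grade $m<k$, then $b\in\ker g(A^*)$ for one of the finitely many monic divisors $g$ of degree $m$ of the minimal polynomial of $A^*$. On a cyclic subspace of dimension $d$, the matrix $g(A^*)$ has rank $d-m$. Its kernel thus has dimension at most $n-d+m$. For each such $b$, the admissible $y$ form a space of dimension $n-m$. Hence $\dim\Gamma_0\le2n-d<2n-k$. So $\Gamma_0$ contains no component of $\Gamma$, and $\Gamma\setminus\Gamma_0$ is dense in $\Gamma$ in the Euclidean topology.

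Choose $b$ with $\|e_k\|>\theta\|e_0\|$ and put $y=\overline{e_k}$. Then $(b,y)\in\Gamma$ and
$$|y^TA^{-1}b|>\theta\,\|y\|\,\|A^{-1}b\| .$$
By density, this inequality also holds at some point of $\Gamma\setminus\Gamma_0$. Since $y^TA^{-1}b=y^Te_k$ on $\Gamma$, we have found $b$ of grade at least $k$ with $\|e_k\|>\theta\|e_0\|$. Near such a vector, $e_k$ depends continuously on $b$. □

We now replace "every right-hand side" in the theorem of Ehrig and Deuflhard by "almost every", in the sense of Lebesgue measure on $\mathbb F^n$. The relevant condition, with kernels taken in $\mathbb C^n$, is
$$\ker(A-\lambda I)=\ker(A^*-\bar\lambda I)\quad\text{whenever}\quad\dim\ker(A-\lambda I)\ge2 .\tag{5}$$

**Theorem 8.** *Let $A\in\mathbb F^{n\times n}$ be nonsingular.*

*(a) If (5) holds, GMERR converges for almost every $b$.*

*(b) If (5) fails, GMERR fails to converge for almost every $b$.*

*(c) If $A$ is not normal, then for almost every $b$ we have $e_k\ne0$ for all $k<d$.*

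*Proof.* The vectors of grade $d$ form the complement of a proper algebraic set. For such $b$ and $k\le d$, we have $e_k=0$ if and only if all minors of order $k+1$ of $(A^{-1}b,A^*b,\dots,(A^*)^kb)$ vanish. These are polynomials in $b$. So either $e_k=0$ for all complex $b$ of grade $d$, or $e_k\ne0$ for almost every $b\in\mathbb F^n$. A real polynomial vanishes on $\mathbb R^n$ only if it vanishes on $\mathbb C^n$, so it suffices to treat $\mathbb F=\mathbb C$.

(a) The eigenspaces in (5) reduce $A$ and are mutually orthogonal. Hence $A$ is an orthogonal sum $A_1\oplus A_2$ with $A_1$ normal, $A_2$ nonderogatory, and disjoint spectra. The space $\mathcal K_d(b)$ splits accordingly. Its first part contains $A_1^{-1}b_1$, because $A_1^{-1}$ is a polynomial in $A_1^*$ by interpolation, as in [3]. Its second part is the whole second summand for almost every $b_2$.

(b) Suppose that $e_d=0$ for all $b$ of grade $d$. We derive (5). Let $P$ be the orthogonal projector onto an eigenspace $\mathcal E=\ker(A-\lambda I)$ of dimension at least two. A vector of $\mathcal E$ orthogonal to such a $b$ is orthogonal to $\mathcal K_d(b)$, hence to $A^{-1}b$. So $PA^{-1}b=c(b)Pb$ with a scalar $c(b)$. By continuity, this holds whenever $Pb\ne0$.

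If $Pu$ and $Pv$ are independent, comparison with $u+v$ shows $c(u)=c(v)$. For fixed $u$ with $Pu\neq0$, such $v$ are dense. Therefore $PA^{-1}=cP$ with a constant $c$. Taking adjoints shows that $A^*$ acts as a scalar on $\mathcal E$, necessarily $\bar\lambda$. The two kernels in (5) have equal dimension, so they coincide.

(c) If $k<d$ and $e_k=0$ for all $b$ of grade $d$, then $\rho_k=0$ by Lemma 7. By Lemma 1, $A$ is normal. □

**Corollary 9.** *Let $A$ be real and nonsingular. GMERR converges for every real $b$ if and only if $A$ is orthogonally similar to $N\oplus B_1\oplus\dots\oplus B_p$. Here $N$ is normal or absent, $p\ge0$, and each $B_j$ is a $2\times2$ matrix whose eigenvalues are non-real and are simple eigenvalues of $A$.*

*Proof.* If $\rho_d=0$ over $\mathbb R$, the real Schur form is block diagonal by Lemma 1. Collect its normal blocks in $N$. If a remaining block shared an eigenvalue with another block, then by Theorem 8(b) it would have a common eigenvector with its adjoint. Being of order two, it would be normal, a contradiction.

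Conversely, the summands of such a matrix have pairwise disjoint spectra, so $\mathcal K_d(b)$ splits. The normal summand is treated by interpolation as before. Every nonzero real vector is cyclic for $B_j^T$. □

For example, GMERR converges for all real $b$ with the non-normal matrix $\left(\begin{smallmatrix}0&-2\\1&0\end{smallmatrix}\right)$. The term $\gamma$ in Theorem 6 therefore cannot be dropped.

## 5 Sharpness of the estimate

The following example is built on the triangular Hilbert-type matrix familiar from triangular truncation, see [7]. A small shift is added to remove all invariant subspaces except one chain.

**Theorem 10.** *For every $k\ge2$ and $0<s\le1/2$ there is a real matrix $A$ of order at most $k$, with spectrum $\{1\}$ and condition number at most $3$, such that over either field*
$$\delta(A)\ge\frac{2s}7\,\|A\|,\qquad\rho_k\le\frac{32\,s}{\ln(k+1)} .$$
*In particular, $\delta(A)\ge\frac1{112}\ln(k+1)\,\rho_k\|A\|$.*

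*Proof.* Let $m=\lfloor k/2\rfloor$. Define $R_0$ of order $2m$ by
$$(R_0)_{2i-1,\,2j}=\frac1{j-i+1},\qquad1\le i\le j\le m,$$
all other entries being zero. Put $h=\|R_0\|\ge1$. Testing with constant vectors on the odd and the even coordinates, and using Chebyshev's sum inequality, we get
$$h\ge\frac1m\sum_{l=1}^m\frac{m-l+1}l\ge\frac12\sum_{l=1}^m\frac1l\ge\frac12\ln(m+1)\ge\frac14\ln(k+1).$$

Since $R_0^2=0$, a leading left singular vector $u$ satisfies $R_0u=0$ and $\|R_0^*u\|=h$. Every normal $N$ has $\|Nu\|=\|N^*u\|$, so $\delta(R_0)\ge h/2$.

Let $R$ arise from $R_0$ by adding $1/20$ to each entry of the first superdiagonal. Then $h\le\|R\|\le21h/20$ and $\delta(R)\ge9h/20\ge\frac37\|R\|$. Set
$$A=I+sR/\|R\| .$$
We have $\|A\|\le3/2$, $\|A^{-1}\|\le2$ and $\delta(A)\ge3s/7$. This gives the first estimate and the bound on the condition number.

Now partition the coordinates after position $p$, and put $l=\lceil p/2\rceil$. The nonzero entries in the upper right corner of $R_0$ are $1/((l-i)+(j-l)+1)$ with $i\le l\le j$. They form a submatrix of the Hilbert matrix, whose norm is at most $\pi$. Thus $\|R_{12}\|\le4$.

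The matrix $R$ is strictly upper triangular with nonzero superdiagonal entries, so it has a single Jordan block. Every $A^*$-invariant subspace, in particular $\mathcal K_k(b)$, therefore consists of the vectors whose first $p$ coordinates vanish, for some $p$. If $p=0$, then $e_k=0$. Otherwise write $x=(x',x'')$ accordingly. Since $b\in\mathcal K_k(b)$, we have $A_{11}x'+A_{12}x''=0$. With $\|A_{11}^{-1}\|\le2$ this gives
$$\|e_k\|=\|x'\|\le\frac{8s}{\|R\|}\|x\|\le\frac{32\,s}{\ln(k+1)}\|e_0\| .\qquad\square$$

The best factor in (3) is thus of exact order $\log k$ as $k\to\infty$. We do not claim that the coefficient $8$ is optimal. Letting $s\to0$ shows that $\rho_k$ cannot be replaced by a higher power. For $s=1/2$ we obtain well conditioned matrices at relative distance at least $1/7$ from the normal ones, whose worst final relative error tends to zero as the order grows.

## Appendix: Commutators with matrices of low rank

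*Proof of Lemma 5.* We may assume $N=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Put $K=[B,F]$, which has rank at most $2r$, and define
$$z_{ij}=\frac{K_{ij}}{1+|\lambda_i-\lambda_j|},\qquad\kappa^2=\sum_{i,j}|z_{ij}|^2 .$$
Let $Y_{ij}=z_{ij}|\lambda_i-\lambda_j|/(\lambda_i-\lambda_j)$, with $Y_{ij}=0$ if $\lambda_i=\lambda_j$. Then $K=[N,Y]+(z_{ij})$. With $Z=(z_{ij})-[E,Y]$ we obtain
$$K=[B,Y]+Z,\qquad\|Y\|_{\rm F}\le\kappa,\qquad\|Z\|_{\rm F}\le3\kappa .$$
It suffices to prove $\kappa^2\lesssim r^7$, and we may assume $\kappa>0$.

*Step 1: removing the large part of $F$.* The matrix $G=F-Y$ satisfies $[B,G]=Z$. Its singular values $\sigma_1\ge\sigma_2\ge\dots$, continued by zeros, satisfy $\sigma_{r+1}\le\kappa$. Let $p\le r$ be the largest index with $\sigma_p-\sigma_{p+1}\ge\kappa$, and put $p=0$ if there is none. In either case $\sigma_{p+1}\le(r+1)\kappa$. Let $G_p$ be the singular value decomposition of $G$ truncated after $p$ terms. We claim that
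$$\|[B,G_p]\|_{\rm F}\lesssim r^{5/2}\kappa .\tag{6}$$

This is trivial for $p=0$. Otherwise write $G=U\Sigma V^*$ with $U,V$ unitary and $\Sigma=\Sigma_1\oplus\Sigma_2$, where $\Sigma_1$ has order $p$. Partition $a=U^*BU$, $b=V^*BV$ and $\Delta=U^*ZV=a\Sigma-\Sigma b$ in the same way. Then
$$a_{21}\Sigma_1=\Delta_{21}+\Sigma_2b_{21},\qquad\Sigma_1b_{12}=a_{12}\Sigma_2-\Delta_{12}.\tag{7}$$
The two off-diagonal blocks of a normal matrix have equal Frobenius norm, as the trace of the first diagonal block of its self-commutator shows. Each off-diagonal block contributed by $E$ has Frobenius norm at most $\sqrt r$. With $\alpha=\|a_{21}\|_{\rm F}+\|b_{12}\|_{\rm F}$ we therefore have
$$\|a_{12}\|_{\rm F}+\|b_{21}\|_{\rm F}\le\alpha+4\sqrt r .$$
Now (7) gives $\sigma_p\alpha\le6\kappa+\sigma_{p+1}(\alpha+4\sqrt r)$. By the choice of $p$, it follows that $\alpha\le6+4(r+1)\sqrt r$. Finally,
$$U^*[B,G_p]V=\begin{pmatrix}\Delta_{11}&-\Sigma_1b_{12}\\a_{21}\Sigma_1&0\end{pmatrix},$$
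and estimating the off-diagonal blocks by the right-hand sides of (7) proves (6).

*Step 2: domination by a product.* Put $Y'=F-G_p=Y+(G-G_p)$ and $Z'=[E,Y']+[B,G_p]$. Then $K=[N,Y']+Z'$, so $|z_{ij}|\le|Y'_{ij}|+|Z'_{ij}|$. Both $Y'$ and $[B,G_p]$ have rank at most $2r$, and $\|Y'\|\le(r+2)\kappa$. Together with (6) this gives
$$\|Y'\|_{\rm tr}+\|Z'\|_{\rm tr}\lesssim r^3\kappa .$$
Let $(s_l,u_l,v_l)$ run through the singular triples of both $Y'$ and $Z'$, and put $\mu_i=\sum_ls_l\big(|(u_l)_i|^2+|(v_l)_i|^2\big)$. The Cauchy–Schwarz inequality yields
$$|z_{ij}|^2\le\mu_i\mu_j,\qquad0<M:=\sum_i\mu_i\lesssim r^3\kappa .\tag{8}$$
We call $\sum_{i\in S}\mu_i$ the mass of an index set $S$.

*Step 3: an estimate for one disc.* For $\zeta\in\mathbb C$ and $s\ge0$ we claim that
$$\sum_{i,j:\ |\lambda_i-\zeta|\le s\le|\lambda_i-\lambda_j|}\big(|z_{ij}|^2+|z_{ji}|^2\big)\lesssim r .\tag{9}$$
Let $P$ be the coordinate projector for the indices with $|\lambda_i-\zeta|\le s$, and let $D=\operatorname{diag}(1+s+|\lambda_j-\zeta|)$. In the commutators on the right of (2) we may replace $N$ by $N-\zeta I$. We have
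$$\|P(N-\zeta I)\|\le s,\qquad\|D^{-1}\|\le(1+s)^{-1},\qquad\|(N-\zeta I)D^{-1}\|\le1,$$
and the same bounds hold for the adjoints. Hence $PKD^{-1}$ and $D^{-1}KP$ have norm at most $30$. Their ranks are at most $2r$, so their squared Frobenius norms are $\lesssim r$. For the pairs in (9) we have $D_{jj}\le3(1+|\lambda_i-\lambda_j|)$, and the claim follows.

*Step 4: covering by few discs.* Fix $\theta>0$ and put $I_1=\{1,\dots,n\}$. As long as $I_l$ has mass at least $\theta$, choose a centre $\zeta_l\in\{\lambda_i:i\in I_l\}$ and a radius $t_l\ge0$ such that
$$S_l=\{i\in I_l:\ |\lambda_i-\zeta_l|\le t_l\}$$
has mass at least $\theta$, with $t_l$ minimal among all such choices. Set $I_{l+1}=I_l\setminus S_l$. The process stops after at most $M/\theta$ steps and leaves a set of mass less than $\theta$.

Unless both of its indices are left over, a pair satisfies $i\in S_l$ and $j\in I_l$ for some $l$, possibly after exchanging $i$ and $j$. For each $l$, the pairs with $|\lambda_i-\lambda_j|\ge t_l$ are covered by (9). For each $i\in S_l$, the set $\{j\in I_l:|\lambda_i-\lambda_j|<t_l\}$ has mass less than $\theta$, by the minimality of $t_l$. By (8), these remaining pairs and the leftover pairs together contribute at most $2\theta M$ to $\kappa^2$. Thus, with an absolute constant $C_4$,
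$$\kappa^2\le C_4\,rM/\theta+2\theta M .$$
The choice $\theta=\kappa^2/(4M)$ and (8) give $\kappa^2\le8C_4\,rM^2/\kappa^2\lesssim r^7$. □
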